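# The Chain Rule Suffices for the Trajectory Divergence Scaling Law of PPO

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal Policy Optimization (PPO) reuses each batch of trajectories for many gradient steps, so it needs a rule for when to stop. Bouftini and Benzaouia [2026] proposed a threshold on the trajectory KL divergence that scales as $\frac{1-\epsilon}{1+\epsilon}\ln\frac{N}{c_0}$, for $N$ trajectories, clipping parameter $\epsilon$ and precision parameter $c_0$. Their main theorem obtains this law by comparing the forward and reverse divergences, through information geometry and a mixing argument. In this work, we prove the theorem from the chain rule, Pinsker's inequality and the convexity of one scalar function. The proof needs no mixing assumption. It gives an explicit two-sided bound at every horizon and lowers the comparison constant from $\frac{1+\epsilon}{1-\epsilon}$ to $1+\epsilon$. A short additional argument identifies the optimal constant, which is $1+\epsilon/3+\mathcal O(\epsilon^2)$.

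## 1 INTRODUCTION

Policy gradient methods are a standard tool for training robots and fine-tuning language models. Trust Region Policy Optimization [Schulman et al., 2015] and PPO [Schulman et al., 2017] improve a target policy using trajectories sampled from a behavior policy. These samples are informative only while the two policies stay close.

Importance sampling suggests how close: the required sample size is roughly the exponential of the forward KL divergence, from target to behavior [Chatterjee and Diaconis, 2018]. The quantity that is easy to estimate from a batch, however, is the reverse divergence. The main theorem of Bouftini and Benzaouia [2026, Theorem 3] connects the two when the per-step probability ratio is bounded.

Their proof, the only one we know of, joins the two trajectory distributions by an exponential geodesic and writes both divergences as integrals of the Fisher information. It controls the integrand through cumulant generating functions, Grönwall's inequality, a variance decomposition, covariance decay under mixing, and a bound on the shift of the state marginals.

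In this work, we keep only the last of these steps. Each trajectory divergence is a sum of expected per-state divergences, and these can be compared directly. Our contributions are the following:

- We give a short, elementary proof of the theorem under fewer assumptions.
- The same proof yields a smaller constant, an explicit error term and a corresponding lower bound.
- Separately, we determine the best possible constant under the original assumptions.

## 2 BACKGROUND AND NOTATION

Consider a Markov decision process with horizon $T$, a behavior policy $\pi$ and a target policy $\pi'$. They induce trajectory distributions $P^\pi,P^{\pi'}$ and time-$t$ state marginals $p^t_\pi,p^t_{\pi'}$. We use discrete notation; for continuous spaces, read densities and integrals. The reverse and forward divergences, over trajectories and at a single state, are

$$
\begin{aligned}
\delta&:=D_{\mathrm{KL}}(P^\pi\,\|\,P^{\pi'}), & k(s)&:=D_{\mathrm{KL}}\big(\pi(\cdot|s)\,\|\,\pi'(\cdot|s)\big),\\
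\delta'&:=D_{\mathrm{KL}}(P^{\pi'}\,\|\,P^{\pi}), & k'(s)&:=D_{\mathrm{KL}}\big(\pi'(\cdot|s)\,\|\,\pi(\cdot|s)\big).
\end{aligned}
$$

The total variation distance is $D_{\mathrm{TV}}(p,q):=\sum_z(p(z)-q(z))^+=\sum_z(q(z)-p(z))^+$. The only result on divergences that we use without proof is Pinsker's inequality, $D_{\mathrm{TV}}(p,q)\le\sqrt{D_{\mathrm{KL}}(p\|q)/2}$ [Cover and Thomas, 2006].

For $N\ge1$ trajectories and $c_0\in(0,1]$, the importance sampling criterion $c_0e^{\delta'}\le N$ reads

$$
\delta'\le B,\qquad B:=\ln(N/c_0).\tag{1}
$$

Bouftini and Benzaouia [2026] work under four assumptions, in which $\pi_c\propto\pi^{1-c}(\pi')^{c}$ for $c\in[0,1]$ and the constants do not depend on $T$.

**Assumption 1** (Bounded ratio)**.** For some $\epsilon\in(0,1)$ and all $s,a$, we have $(1-\epsilon)\pi(a|s)\le\pi'(a|s)\le(1+\epsilon)\pi(a|s)$.

**Assumption 2** (Mixing)**.** Under each $\pi_c$, the $\alpha$-mixing coefficients of the state sequence decay geometrically.

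**Assumption 3** (Policy proximity)**.** There are constants $C\ge1$ and $L>0$ such that:

(a) $\sup_s k(s)\le C\delta/T$;

(b) $\sup_t D_{\mathrm{TV}}(p^t_{\pi_c},p^t_\pi)\le L\sup_sD_{\mathrm{TV}}\big(\pi_c(\cdot|s),\pi(\cdot|s)\big)$ for all $c\in[0,1]$.

**Assumption 4** (Long horizon)**.** $T\to\infty$, with $\delta=\mathcal O(1)$ and mixing time $o(T)$.

**Theorem 1** [Bouftini and Benzaouia, 2026, Theorem 3]**.** *Under Assumptions 1–4,*

$$
\delta'\le\frac{1+\epsilon}{1-\epsilon}\left(1+\mathcal O\big(1/\sqrt T\big)\right)\delta,\tag{2}
$$

*and criterion (1) is guaranteed by*

$$
\delta\le\frac{1-\epsilon}{1+\epsilon}\,\ln\!\left(\frac N{c_0}\right)\left(1+\mathcal O\big(1/\sqrt T\big)\right).\tag{3}
$$

The original statement calls (3) a reformulation of (1). Its proof ends at (2), which is Equation 64 there, so the content of the reformulation is the implication above. Section 4.2 treats the opposite direction.

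## 3 METHODOLOGY

### 3.1 COMPARING THE DIVERGENCES STATE BY STATE

We obtain Theorem 1 from a stronger, non-asymptotic statement.

**Theorem 2.** *Suppose that Assumptions 1 and 3(a) hold, and that Assumption 3(b) holds at $c=1$, where $\pi_c=\pi'$. Let $\eta:=CL\sqrt{C\delta/(2T)}$. Then, for every $T\ge1$,*

$$
(1-\epsilon)(1-\eta)\,\delta\;\le\;\delta'\;\le\;(1+\epsilon)(1+\eta)\,\delta.\tag{4}
$$

By the chain rule, $\delta'$ sums $k'$ over the states visited by $\pi'$, while $\delta$ sums $k$ over the states visited by $\pi$. We change the summand first and the state distribution second:

$$
\delta'=\sum_{t}\mathbb E_{p^t_{\pi'}}[k']\;\le\;(1+\epsilon)\sum_t\mathbb E_{p^t_{\pi'}}[k]\;\le\;(1+\epsilon)\sum_t\Big(\mathbb E_{p^t_{\pi}}[k]+\frac{\eta\delta}{T}\Big)=(1+\epsilon)(1+\eta)\,\delta .
$$

The second inequality holds because $k$ is at most $C\delta/T$ and the state marginals differ by at most $L\sqrt{C\delta/(2T)}$ in total variation. The first is the following fact about two distributions.

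**Lemma 1.** *If $p$ and $q$ have the same support and $q\le Mp$ for some $M\ge1$, then $D_{\mathrm{KL}}(q\|p)\le M\,D_{\mathrm{KL}}(p\|q)$.*

Lemma 1 is a weak form of an inequality of Sason and Verdú [2016], and we prove it by computing one second derivative. Full proofs are in Appendix A.

### 3.2 PRACTICAL ADVANTAGES

The explicit error term shows when the correction in (3) can be dropped. Suppose that $\delta\le\frac{1-\epsilon}{1+\epsilon}B$ and $T\ge C^3L^2B/(2\epsilon^2)$. Then $\eta\le\epsilon$, so (4) gives $\delta'\le(1-\epsilon^2)B$. The limiting threshold therefore guarantees (1) at finite horizons as well.

## 4 RESULTS

This section gives two refinements. Neither is needed for Theorem 1.

### 4.1 SCALING LAW

For $x>0$, define

$$
f(x):=x\ln x-x+1,\qquad g(x):=x-1-\ln x,\tag{5}
$$

and let $\kappa:=f(1+\epsilon)/g(1+\epsilon)$. A Taylor expansion gives $\kappa=1+\epsilon/3+\mathcal O(\epsilon^2)$.

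**Theorem 3.** *The upper bound in (4) holds with $\kappa$ in place of $1+\epsilon$. No smaller constant works, even under all of Assumptions 1–4.*

Table 1 compares the resulting thresholds.

| Bound | Factor | $\epsilon=0.05$ | $\epsilon=0.1$ | $\epsilon=0.15$ | $\epsilon=0.2$ |
|---|---|---|---|---|---|
| Theorem 1 | $(1-\epsilon)/(1+\epsilon)$ | 0.905 | 0.818 | 0.739 | 0.667 |
| Theorem 2 | $1/(1+\epsilon)$ | 0.952 | 0.909 | 0.870 | 0.833 |
| Theorem 3 | $1/\kappa$ | 0.984 | 0.969 | 0.954 | 0.941 |

Table 1: **Long-horizon scaling factors.** Each entry multiplies $\ln(N/c_0)$ in the threshold on $\delta$.

### 4.2 CONVERSE OF THE CRITERION

When $\eta<1$, the lower bound in (4) shows that (1) implies $\delta\le B/\big((1-\epsilon)(1-\eta)\big)$. A reverse divergence of order at most $\ln(N/c_0)$ is thus also necessary for (1).

Some loss in the constant is unavoidable, because (1) does not imply (3). Take $B>0$, one state and two actions, with $\pi=(\theta,1-\theta)$ and $\pi'=(1-\theta,\theta)$. Then $\delta=\delta'=T(2\theta-1)\ln\frac{\theta}{1-\theta}$, and we choose $\theta>1/2$ to make this equal to $B$. As $T$ grows, $\theta\to1/2$. For large $T$, all the assumptions and (1) hold, while (3) fails.

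## 5 RELATED WORK

**Trajectory divergence criteria.** The criterion, the assumptions and Theorem 1 are due to Bouftini and Benzaouia [2026]. We also borrow one idea from their proof: their Equation 57 combines Assumption 3 with Pinsker's inequality to change the state marginals. They apply it to the per-state variance of the log-ratio, and we apply it to $k$. Working with $k$ removes the need to condition on the whole state sequence. That step (their Equation 38) treats $a_t$ as still having law $\pi(\cdot|s_t)$ after conditioning, which can fail when $s_{t+1}$ depends on $a_t$. Our proof shows that the theorem is unaffected.

**Divergences under bounded ratios.** For a single pair of distributions, Sason and Verdú [2016, Theorem 6; Theorem 7 in the arXiv version] bound the ratio of the two KL divergences by $f(M)/g(M)$, where $M$ is the largest likelihood ratio. The constant $\kappa$ is theirs, and our extremal example adapts their two-point construction. Comparing divergences through the second derivatives of their generators is an older technique [see, e.g., Taneja and Kumar, 2004]. In reinforcement learning, Chan et al. [2022] apply the Sason–Verdú bound at a fixed state, and Hu et al. [2026] bound the variance of bounded importance weights by a KL divergence at a fixed history. These single-step results do not give Theorem 1 directly. For whole trajectories, $M$ can be $(1+\epsilon)^T$, and $f(M)/g(M)$ then grows linearly in $T$.

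## 6 DISCUSSION AND LIMITATIONS

We derived the scaling law from two comparisons: the ratio bound relates the divergences at each state, and policy proximity relates the state distributions. The geodesic, the Fisher information and the mixing assumption are not needed.

Three limitations remain. First, we inherit Assumption 1, which PPO's clipped objective encourages but does not enforce. Second, the constants $C$ and $L$ are usually unknown and may be large. Third, our results concern criterion (1) only. We ran no experiments and do not claim that the larger thresholds in Table 1 improve returns.

## A PROOF OF THEOREMS AND LEMMAS

**Lemma 1.** *If $p$ and $q$ have the same support and $q\le Mp$ for some $M\ge1$, then $D_{\mathrm{KL}}(q\|p)\le M\,D_{\mathrm{KL}}(p\|q)$.*

*Proof.* The function $h_M(x):=M(x-1-\ln x)-(x\ln x-x+1)$ satisfies

$$
h_M(1)=h_M'(1)=0,\qquad h_M''(x)=\frac{M-x}{x^2}.\tag{6}
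$$

It is therefore convex on $(0,M]$, with minimum $0$ at $x=1$. Since $\mathbb E_p[q/p]=1$,

$$
M\,D_{\mathrm{KL}}(p\|q)-D_{\mathrm{KL}}(q\|p)=\mathbb E_p\big[h_M(q/p)\big]\ge0.\qquad\square
$$

**Theorem 2.** *Under Assumptions 1, 3(a) and 3(b) at $c=1$, with $\eta=CL\sqrt{C\delta/(2T)}$, we have $(1-\epsilon)(1-\eta)\delta\le\delta'\le(1+\epsilon)(1+\eta)\delta$.*

*Proof.* The initial and transition probabilities cancel in the likelihood ratio, so

$$
\ln\frac{P^{\pi'}(\tau)}{P^\pi(\tau)}=\sum_{t=0}^{T-1}\ln\frac{\pi'(a_t|s_t)}{\pi(a_t|s_t)} .
$$

Each term is bounded by Assumption 1. Taking expectations under each policy, and conditioning the $t$-th term on $s_t$, gives the chain rule:

$$
\delta=\sum_{t=0}^{T-1}\mathbb E_{p^t_\pi}[k],\qquad\delta'=\sum_{t=0}^{T-1}\mathbb E_{p^t_{\pi'}}[k'].
$$

We compare both sums with $S:=\sum_{t=0}^{T-1}\mathbb E_{p^t_{\pi'}}[k]$.

By Assumption 1, $\pi'\le(1+\epsilon)\pi$ and $\pi\le\pi'/(1-\epsilon)$. Lemma 1, applied in both directions, gives $(1-\epsilon)k\le k'\le(1+\epsilon)k$ at every state. Hence

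$$
(1-\epsilon)S\le\delta'\le(1+\epsilon)S.\tag{7}
$$

Assumption 3(b), Pinsker's inequality and Assumption 3(a), in that order, give $D_{\mathrm{TV}}(p^t_{\pi'},p^t_\pi)\le L\sqrt{C\delta/(2T)}$. Since $0\le k\le C\delta/T$,

$$
|S-\delta|\le\sum_{t=0}^{T-1}\Big|\sum_s\big(p^t_{\pi'}(s)-p^t_\pi(s)\big)k(s)\Big|\le\sum_{t=0}^{T-1}\frac{C\delta}{T}\,D_{\mathrm{TV}}(p^t_{\pi'},p^t_\pi)\le\eta\,\delta.\tag{8}
$$

Combining (7) and (8) proves the claim. $\square$

**Theorem 1.** *Under Assumptions 1–4, inequality (2) holds, and (3) guarantees (1).*

*Proof.* Since $\delta=\mathcal O(1)$, we have $\eta=\mathcal O(1/\sqrt T)$. Theorem 2 then gives (2), because $1+\epsilon\le\frac{1+\epsilon}{1-\epsilon}$.

Now write (3) as $\delta\le\frac{1-\epsilon}{1+\epsilon}B(1+u_T)$, with any $u_T=\mathcal O(1/\sqrt T)$ of either sign. Theorem 2 gives $\delta'\le(1-\epsilon)(1+\eta)(1+u_T)B$, which is at most $B$ for all large $T$. $\square$

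**Theorem 3.** *The upper bound in (4) holds with $\kappa$ in place of $1+\epsilon$. No smaller constant works, even under all of Assumptions 1–4.*

*Proof.* Let $M=1+\epsilon$, and note that $h_b=bg-f$ for every $b$. By (6), $h_1$ is concave on $[1,M]$ and $h_M$ is convex there, so $h_1(M)\le0\le h_M(M)$. Dividing by $g(M)>0$ gives $1\le\kappa\le M$.

As in Lemma 1, $h_\kappa\ge0$ on $(0,\kappa]$. On $[\kappa,M]$ it is concave, with $h_\kappa(\kappa)\ge0$ and $h_\kappa(M)=0$, so it is nonnegative there too. Averaging $h_\kappa(\pi'/\pi)$ under $\pi(\cdot|s)$ gives $k'\le\kappa k$. Hence $\delta'\le\kappa S\le\kappa(1+\eta)\delta$ by (8).

For optimality, take $T\ge2$, one state and two actions, with

$$
\pi=\Big(\frac1T,\,1-\frac1T\Big),\qquad\pi'=\Big(\frac MT,\,1-\frac MT\Big).
$$

The two probability ratios are $M$ and $x_T:=1-\epsilon/(T-1)$, so Assumption 1 holds. With a single state, Assumptions 2 and 3 hold trivially, with $C=L=1$. Finally,

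$$
\delta=g(M)+(T-1)\,g(x_T),\qquad\delta'=f(M)+(T-1)\,f(x_T).
$$

Both $f$ and $g$ vanish to second order at $1$, so $\delta\to g(M)$ and $\delta'\to f(M)$. Thus Assumption 4 holds, $\eta\to0$, and $\delta'/\delta\to\kappa$. $\square$
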